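# Sharp Spectrum-dependent RIP Bounds for Exact Low-rank Matrix Recovery via $M_p$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known restricted isometry property (RIP) conditions for low-rank matrix recovery via $M_p$ (Schatten-$p$) minimization, $0<p<1$, involve the unknown matrix only through its rank. In this paper we determine the RIP threshold of each individual matrix. For a matrix $W$ of rank $r$ and $\delta\in(0,1)$, we give an explicit function $R_\delta(W)$ of the singular values of $W$ with the following property. For every order $k\ge\frac{2-p}{2-2p}(r+3)$, the condition $\delta_k\le\delta$ guarantees exact recovery of $W$ if $k>R_\delta(W)$, and in large enough dimension it does not if $k\le R_\delta(W)-1$. At the remaining orders we locate the transition to within $(1-p)r+2$. In particular, if no interval $[x,2x)$ contains more than $d$ singular values of $W$, then $\delta_{2r}<1-C_p(d/r)^{1-p/2}$ suffices. For every fixed $p<1$ this bound tends to $1$ as $d/r\to0$, whereas the optimal uniform bound is a constant smaller than $1$. We also find the thresholds for sparse signals, which differ from those for matrices.

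**AMS Subject Classification:** 15A18, 90C26, 94A12

## 1 Introduction

In *low-rank matrix recovery* (LMR), a matrix $W\in\mathbb R^{m\times n}$, $m\le n$, of small rank $r$ is to be found from $b=\mathcal AW$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ is linear. Since rank minimization is NP-hard, the rank is usually replaced by the nuclear norm $\|X\|_*$ [15]. A closer but nonconvex substitute leads to *$M_p$-minimization*:
$$\min\ \|X\|_p^p:=\sum_i\sigma_i(X)^p\quad\text{s.t.}\quad\mathcal AX=b, \tag{1}$$
where $0<p<1$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. Its counterpart in *sparse signal recovery* (SSR) is *$l_p$-minimization*:
$$\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=b. \tag{2}$$
The *restricted isometry constant* (RIC) $\delta_k$ of $\mathcal A$ [4, 15] is the least number such that
$$(1-\delta_k)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta_k)\|X\|_F^2$$
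whenever $\operatorname{rank}X\le k$. For $A$ one uses $k$-sparse vectors instead.

Kong and Xiu [9] proved that $W$ is the unique solution of (1) if, for some positive integer $\ell\le m-r$,
$$\sqrt2\,\delta_{\max\{r+\frac32\ell,\,2\ell\}}+\mu\,\delta_{2r+\ell}<\mu,\qquad \mu=\Big(\frac{\ell}{2r}\Big)^{\frac1p-\frac12}. \tag{3}$$
In particular, $\delta_{4r}<\sqrt2-1$ suffices.

Much stronger results are now known. For the nuclear norm, the sharp condition is $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$ (Cai and Zhang [3]) and $\delta_{tr}<t/(4-t)$ for $t<4/3$ (Zhang and Li [19]); see [21] for a recent extension to the LASSO. For $p<1$, Zhang and Li [20] obtained the condition
$$\delta_{2r}<\delta(p):=\frac{\eta}{2-p-\eta},\qquad\text{where }\eta>0\text{ solves }\ \tfrac p2\eta^{2/p}+\eta=1-\tfrac p2. \tag{4}$$
It is optimal by the examples of Davies and Gribonval [6]. Song and Xia [16] treated higher orders $k$, and they need $1-\delta_k$ to be at least of order $(r/k)^{2/p-1}$. Such conditions pass from vectors to matrices [11, 14, 18].

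All these conditions serve every matrix of rank $r$ at once, so the worst matrix dictates them. Wang, Xu and Tang [17] observed that for $p<1$ the recovery of a given vector depends on the magnitudes of its entries. For a greedy algorithm, Davenport and Wakin [5] showed that strongly decaying signals need a weaker RIP condition. As far as we know, the RIP threshold of a given signal or matrix has not been determined for (1) or (2).

The main result of this paper gives this threshold for every $W$ and every $k\ge\frac{2-p}{2-2p}(r+3)$. For each $\delta$, at most one such order is left undecided. When $r$ is large, the range includes $k=2r$ if $p<2/3$ and $k=4r$ if $p<6/7$. Outside this range we prove sufficient and necessary conditions that differ by at most $(1-p)r+2$ in the order, and the exact threshold there remains open in general. The result has the following consequences.

- It contains (3). For $p<2/3$ and $r\ge\frac{3(2-p)}{2-3p}$, it strictly improves (4) for every $W$ whose nonzero singular values are not all equal.
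- For all $p<1$, the rank in the rate $(r/k)^{2/p-1}$ can be replaced by the largest number of singular values in an interval $[x,2x)$. The new rate is optimal for every $W$.
- Vectors and matrices with the same spectrum can have very different thresholds, although their uniform conditions agree.

Section 2 states and proves the main result for LMR and compares it with (3) and (4). Section 3 treats SSR.

## 2 The main results

Fix $p,\delta\in(0,1)$ and put
$$\rho=\frac{2\delta}{1+\delta},\qquad\lambda=\frac{1-\delta}{2\delta},\qquad z_*=\max\Big\{1,\Big(\frac p{2\lambda}\Big)^{\frac1{2-p}}\Big\},\qquad\omega(y)=(1+y)^p-1 .$$
Note that $\rho(1+\lambda)=1$. Define
$$\phi(z)=\begin{cases}z^2,&0\le z\le1,\\ 1-\lambda(z^2-1),&z\ge1,\end{cases}\qquad
F(t)=\begin{cases}\max\{t^2,\ 1-(1-t)^p\},&0\le t\le1,\\ \max\limits_{1\le z\le t}\{\phi(z)-\omega(t-z)\},&t\ge1.\end{cases}$$
With $\psi(t)=t^p+F(t)$, the *critical order* of a matrix $W$ of rank $r\ge1$ is
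$$R_\delta(W)=\rho\,\sup_{a>0}\sum_{i=1}^r\psi\Big(\frac{\sigma_i(W)}a\Big). \tag{5}$$
Let $\tilde\phi$ and $\tilde F$ be the identity on $[0,1]$, and let them agree with $\phi$ and $F$ on $[1,\infty)$. Define $\tilde\psi$ and $\tilde R_\delta(W)$ by using $\tilde F$ in place of $F$.

We say that $\mathcal A$ *recovers* $W$ if $W$ is the unique minimizer of (1) with $b=\mathcal AW$.

**Theorem 2.1** *Let $W\in\mathbb R^{m\times n}$ have rank $r\ge1$, and let $k$ be a positive integer.*

*i) If $k\ge\frac{2-p}{2-2p}(r+3)$ and $k>R_\delta(W)$, then every $\mathcal A$ with $\delta_k\le\delta$ recovers $W$.*

*ii) If $k\ge\tilde R_\delta(W)+1$, then every $\mathcal A$ with $\delta_k\le\delta$ recovers $W$. Moreover, $0\le\tilde R_\delta(W)-R_\delta(W)\le(1-p)r$, and $\tilde R_\delta(W)=R_\delta(W)$ when $\sigma_1(W)/\sigma_r(W)\le z_*$.*

*iii) If $k<R_\delta(W)-\rho$ and $m\ge2r/(1-\delta)$, then some $\mathcal A$ with $\delta_k\le\delta$ does not recover $W$.*

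The proof needs one more function:
$$g(z)=z^2+(2-p)z(1-z)\quad(0\le z\le1),\qquad g(z)=1\quad(z\ge1).$$
We first collect some scalar inequalities.

**Lemma 2.2** *Let $\psi_*=z_*^p+\phi(z_*)$.*

*i) We have $\phi\le F\le\tilde F\le F+1-p$ and $g(z)\le z^p$. The function $F$ is convex on $[0,1]$, and $z^2-F(t)\le(z-t)^p$ for $0\le t\le z\le1$.*

*ii) We have $\psi\ge2$ on $[1,\infty)$. The function $\tilde\psi$ increases on $[0,z_*]$, and its maximum is $\psi(z_*)=\psi_*$. If $z_*>1$, there is no other maximizer.*

*iii) For $t>0$, $\tilde\psi(t)\le2+\min\{t^p,\ t^{2p-2}/(4\lambda)\}$. If $t\ge1$ and $t^{p-1}\le2\lambda$, then $\psi(t)=2$.*

**Proof.** i) The first chain follows from the definitions and from $pt\le1-(1-t)^p\le t$ on $[0,1]$. The tangent line inequality $z^{p-1}\ge2-p-(1-p)z$ gives $g(z)\le z^p$. On $[0,1]$, $F$ is a maximum of two convex functions. Finally, $z^2-(z-t)^p$ is convex in $z\in[t,1]$, and the larger of its endpoint values is $F(t)$.

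ii) For $t\ge1$, the substitution $z=1+y$ gives
$$\psi(t)=2+\max_{0\le y\le t-1}\big\{t^p-(t-y)^p-\lambda(2y+y^2)\big\}. \tag{6}$$
Hence $\psi(t)\ge2$. By strict concavity, $t^p-(t-y)^p\le z^p-1$, with equality only if $z=1$ or $z=t$. Therefore
$$t^p+\phi(t)\le\psi(t)\le\max_{1\le z\le t}\{z^p+\phi(z)\}.$$
The function $z^p+\phi(z)$ is strictly concave on $[1,\infty)$ and has its maximum at $z_*$. Together with $\tilde\psi(t)=t^p+t$ on $[0,1]$, this proves ii).

iii) For $t\le1$ we have $\tilde\psi(t)\le2$. For $t\ge1$, insert $t^p-(t-y)^p\le\min\{t^p,\,yt^{p-1}\}$ into (6). □

Next we describe the possible singular values of $X-W$. For $t\ge0$ let $N_Y(t)=\#\{i:\sigma_i(Y)>t\}$. For $S\subset\mathbb R$, $|S|$ denotes Lebesgue measure. The function $\xi$ below is a singular value version of Krein's spectral shift function [10]. The lemma is related to the concave Mirsky inequalities of Yue and So [18] and Audenaert [2].

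**Lemma 2.3** *Let $Z=X-W$ and $\xi=N_Z-N_W$. Then*
$$\sum_{j\ge1}\big|\{t\ge0:|\xi(t)|\ge j\}\big|^p\le\|X\|_p^p .$$

**Proof.** We pass from $-W$ to $Z$ by adding the rank-one terms of the singular value decomposition (SVD) of $X$ one at a time. Suppose step $l$ takes $Y$ to $Y'$. Weyl's inequalities $\sigma_{i+1}(Y')\le\sigma_i(Y)$ and $\sigma_{i+1}(Y)\le\sigma_i(Y')$ show that $|N_{Y'}-N_Y|$ is the indicator of a set $S_l$. By Mirsky's inequality [13],
$$|S_l|\le\sum_i|\sigma_i(Y')-\sigma_i(Y)|\le\|Y'-Y\|_*=\sigma_l(X).$$
Also $|\xi|\le\sum_l\mathbf 1_{S_l}$.

Replacing $(S_l,S_{l'})$ by $(S_l\cup S_{l'},\,S_l\cap S_{l'})$ preserves the sum of the indicators. By concavity, it does not increase $\sum_l|S_l|^p$. Doing this for all $l<l'$ in lexicographic order produces a decreasing chain of sets, whose $j$th member contains $\{|\xi|\ge j\}$. □

The next lemma is the central matrix inequality. Its proof treats the levels of $\xi$ separately, as is done for transport on a line with concave costs (see, e.g., [12]).

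**Lemma 2.4** *Let $w_1,\dots,w_r$ be the nonzero singular values of $W$. Let $X$ be arbitrary, and put $z_i=\sigma_i(X-W)$.*

*i) There is a set $I$ of at most $r$ indices such that*
$$\sum_{i\in I}\phi(z_i)+\sum_{i\notin I}g(z_i)\le\sum_{i=1}^rF(w_i)+\|X\|_p^p .$$

*ii) We have $\sum_i\tilde\phi(z_i)\le\sum_{i=1}^r\tilde F(w_i)+\|X\|_p^p$.*

**Proof.** i) Zero values $z_i$ contribute nothing, and we leave them outside $I$. Pair off equal values $z_i=w_l$ for as long as possible, and put these $i$ in $I$. Since $\phi\le F$, the pairs can be discarded.

For $j\ge1$ let $P_j=\{\xi\ge j\}$ and $M_j=\{\xi\le-j\}$. The right-continuous function $\xi$ falls by one at each remaining $z_i>0$ and rises by one at each remaining $w_l$, counted with multiplicity. So these values correspond bijectively to the positive endpoints of the components of the sets $P_j$ and $M_j$. The components of $P_j$ have the form $[w,z)$ or $[0,z)$. Those of $M_j$ have the form $[z,w)$ or $[0,w)$. As $\phi(0)=F(0)=0$, an endpoint $0$ may be treated as a singular value equal to zero.

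For each $j$ with $0\in P_j$ we shall leave one right endpoint of $P_j$ outside $I$. All other positive $z_i$ go into $I$. Since $\xi(0)=\operatorname{rank}(X-W)-r$, the set $I$ has at most $r$ elements.

Define the *contribution* of $P_j$ or $M_j$ as the sum of its terms $\phi(z)$ and $g(z)$ minus the sum of its terms $F(w)$. Put $x=|P_j\cap[0,1]|$ and $y=|M_j\cap[1,\infty)|$. We claim that $M_j$ contributes at most $\omega(y)$ and that $P_j$ contributes at most $x^p$. Since $x\le1$, concavity gives $x^p+\omega(y)\le(x+y)^p$. Thus the claim and Lemma 2.3 imply i).

*The set $M_j$.* A component $[z,w)$ with $w\le1$ contributes at most $0$. In the other components, replace $z$ by $\max\{z,1\}$, which does not decrease $\phi(z)$. If any components remain, they are intervals $[\alpha_0,\beta_0),\dots,[\alpha_l,\beta_l)$ in $[1,\infty)$, listed from left to right, of total length $y$.

Translate all but the last to the right so that they tile $[\beta_l-y,\alpha_l)$. Since $\phi$ is concave on $[1,\infty)$, its drop across each interval does not decrease. Using $F\ge\phi$ and then the definition of $F$, we get
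$$\sum_{i=0}^l\big(\phi(\alpha_i)-F(\beta_i)\big)\le\phi(\beta_l-y)-F(\beta_l)\le\omega(y).$$

*The set $P_j$.* For a component $[w,z)$ with $w\ge1$ we put $z$ in $I$, and its contribution is at most $\phi(w)-F(w)\le0$. In the other components, replace $z$ by $\min\{z,1\}$. This preserves $g(z)$ and does not decrease $\phi(z)$. If any components remain, they are intervals $[\alpha_0,\beta_0),\dots,[\alpha_l,\beta_l)$ in $[0,1]$, listed from left to right.

Let $x_q=\sum_{i\ge q}(\beta_i-\alpha_i)$, so that $x_0=x$. We translate as before, now using $z^2\le F(z)$ and the convexity of $F$ on $[0,1]$. This gives
$$\sum_{i=q}^{l-1}\beta_i^2-\sum_{i=q}^lF(\alpha_i)\le-F(\beta_l-x_q)\qquad(0\le q\le l). \tag{7}$$
If $\alpha_0>0$, the contribution is at most $\beta_l^2-F(\beta_l-x)\le x^p$, by (7) and Lemma 2.2. If $\alpha_0=0$ and $l=0$, it is at most $g(x)\le x^p$.

It remains to treat $\alpha_0=0$ and $l\ge1$. Write $e=\beta_0$, $f=\beta_l$ and $w=f-x_1$. Then $0\le e\le w\le f\le1$ and $x=e+f-w$. We leave either $e$ or $f$ outside $I$. By (7) with $q=1$, it is enough to prove
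$$\min\{g(e)+f^2,\ e^2+g(f)\}\le F(w)+(e+f-w)^p. \tag{8}$$
Fix $w$ and $e+f$. The second entry of the minimum exceeds the first by $(2-p)(f-e)(1-e-f)$. Hence the same entry is minimal along the whole resulting segment in $[0,w]\times[w,1]$. Each entry has second derivative $2p>0$ in $e$ along this segment, while the right side of (8) is constant. So it suffices to check (8) on the boundary of the rectangle.

- If $e=0$, then $f^2\le F(w)+(f-w)^p$ by Lemma 2.2.
- If $e=w$, then $w^2+g(f)\le F(w)+f^p$.
- If $f=w$, then $g(e)+w^2\le e^p+F(w)$.
- If $f=1$, the function $e^2+1-(1+e-w)^p$ is convex in $e\in[0,w]$. Its endpoint values are $1-(1-w)^p$ and $w^2$, and both are at most $F(w)$.

This proves the claim.

ii) Use the same decomposition, with $\tilde\phi$ for every $z_i$ and $\tilde F$ for every $w_l$. The argument for $M_j$ is unchanged. The set $P_j$ contributes at most $\sum_i(\beta_i-\alpha_i)=x\le x^p$. □

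We now turn to the null space of $\mathcal A$. Suppose that $\delta_k\le\delta$ and $\mathcal AZ=0$. Let $Z=U\operatorname{Diag}(z)V^T$ be an SVD, with $z\in\mathbb R^m$. Consider the quadratic form
$$Q(x)=\|x\|^2-\frac{\|\mathcal A(U\operatorname{Diag}(x)V^T)\|^2}{1+\delta}$$
and its symmetric bilinear form $B$. Then
$$0\le Q(x)\le\rho\|x\|^2\ \text{ for $k$-sparse }x,\qquad B(z,x)=\langle z,x\rangle\ \text{ for all }x. \tag{9}$$
These properties persist when $z$ is replaced by $z/a$ with $a>0$. We write $c\circ x$ for the entrywise product, and $x_T$ for $x$ with its entries outside $T$ set to zero.

The rounding in the next lemma is the pivotal method of Deville and Tillé [7]. Its combination with convexity is as in pipage rounding [1].

**Lemma 2.5** *Let $k\ge2$, $\pi\in[0,1]^m$ and $c\in\mathbb R^m$. There is a random vector $v\in[0,1]^m$, with finitely many values and at most one non-integer entry, such that*
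$$\mathbb Ev=\pi,\qquad\sum_iv_i=\sum_i\pi_i,\qquad\mathbb E\,Q(c\circ v)\ge Q(c\circ\pi).$$
*Consequently, $Q(c\circ\pi)\le\rho\sum_ic_i^2\pi_i$ whenever $\sum_i\pi_i\le k$.*

**Proof.** If $\pi_i,\pi_j\in(0,1)$ with $i\ne j$, take the maximal segment in $[0,1]^m$ through $\pi$ with direction $e_i-e_j$. Replace $\pi$ by a random endpoint with mean $\pi$. The function $Q(c\circ\cdot)$ is convex on this segment, because $Q(c_ie_i-c_je_j)\ge0$ by (9). The number of non-integer entries decreases, so iteration yields $v$.

If $\sum_i\pi_i\le k$, then $v$ is $k$-sparse, and $Q(c\circ v)\le\rho\sum_ic_i^2v_i$. Now take expectations. □

Define the *cost* of $\pi\in[0,1]^m$ by
$$C(z,\pi)=\sum_i\Big(z_i^2+\frac{\pi_ih(z_i)}\rho\Big),\qquad h(t)=\begin{cases}2(1-t),&t\le1,\\1-t^2,&t\ge1.\end{cases}$$
Call the index $i$ *regular* for $(z,\pi)$ if
$$z_i\le1\ \text{ and }\ \pi_i=\rho\big(1-\tfrac p2\big)z_i,\qquad\text{or}\qquad z_i\ge1\ \text{ and }\ \pi_i=\rho .$$
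The $i$th term of the cost equals $g(z_i)$ if $i$ is regular. It equals $\phi(z_i)$ if $\pi_i=\mathbf 1_{\{z_i>1\}}$.

The following lemma compares the two sides of the RIP on a random pair of vectors. This method is due to Cai and Zhang [3]. Here the pair is chosen asymmetrically, which leaves room for the irregular indices.

**Lemma 2.6** *Assume (9) and $k\ge\frac{2-p}{2-2p}(r+3)$. If $\sum_i\pi_i\le k$ and at most $r+2$ indices are irregular for $(z,\pi)$, then*
$$\sum_i\pi_i\le\rho\,C(z,\pi).$$

**Proof.** Let $T$ be the set of regular indices of the first kind. Put $\tau=\rho z_T$ and $c_i=\max\{z_i,1\}$. Lemma 2.5, applied to $\tau$ and the all-ones vector, gives a random $v$ supported in $T$ with $\mathbb Ev=\tau$ and
$$\mathbb E\,Q(v-\tau)=\mathbb E\,Q(v)-Q(\tau)\ge0 .$$

Given $v$, the point $\frac p2v$ is the mean of a random vertex $y$ of the polytope
$$\Big\{y:\ 0\le y\le v,\ \ \sum_iy_i=\frac p2\sum_i\tau_i\Big\}.$$
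At a vertex, $y_i\in\{0,v_i\}$ for all but at most one $i$. Thus $y$ has at most two non-integer entries, and
$$\|y\|_0<\sum_iy_i+2\le\frac{pk}{2-p}+2 .$$

Define
$$u=c\circ(\pi_{T^c}+v-y),\qquad u'=(c\circ\pi-\rho z)_{T^c}-y .$$
The vector $(c\circ\pi-\rho z)_{T^c}$ vanishes at every regular index. Hence $\|u'\|_0<r+4+\frac{pk}{2-p}\le k+1$, and so $Q(u')\ge0$.

The vector $\pi_{T^c}+v-y$ lies in $[0,1]^m$, has mean $\pi$, and its entries sum to $\sum_i\pi_i\le k$. By Lemma 2.5, $\mathbb E\,Q(u)\le\rho\sum_ic_i^2\pi_i$.

Since $c=1$ on $T$, we have
$$u-u'=\rho z+(v-\tau),\qquad\mathbb E[u+u'\mid v]=2c\circ\pi-\rho z+(1-p)(v-\tau).$$
Using $Q(u)-Q(u')=B(u-u',u+u')$ and (9), we obtain
$$\begin{aligned}\rho\sum_ic_i^2\pi_i&\ge\mathbb E\,[Q(u)-Q(u')]\\&=\rho\langle z,\,2c\circ\pi-\rho z\rangle+(1-p)\,\mathbb E\,Q(v-\tau)\\&\ge\rho\langle z,\,2c\circ\pi-\rho z\rangle .\end{aligned}$$
Since $c_i^2-2c_iz_i=h(z_i)-1$, this is the assertion. □

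**Proof of Theorem 2.1.** In Steps 1 and 2 we argue by contradiction. Suppose that $\delta_k\le\delta$, and that $X\ne W$ is feasible with $\|X\|_p\le\|W\|_p$. Let $z\ne0$ be the vector of singular values of $Z=X-W$, so that (9) holds.

*Step 1: proof of i).* Call $\pi\in[0,1]^m$ *good at scale $a$* if at most $r$ indices are irregular for $(z/a,\pi)$ and $\rho\,C(z/a,\pi)\le R_\delta(W)$. Lemma 2.4 i), applied to $W/a$ and $X/a$, provides a good vector at every scale: take $\pi_i=\mathbf 1_{\{z_i>a\}}$ on $I$ and regular values elsewhere.

Let $S_-$ be the set of scales that have a good vector with $\sum_i\pi_i\le k$. Define $S_+$ likewise, with $\sum_i\pi_i\ge k$. These sets cover $(0,\infty)$. They are closed in $(0,\infty)$, because regularity is a closed condition, $C$ is continuous and $[0,1]^m$ is compact.

Both sets are nonempty. As $a\to\infty$, the vector with all indices regular has cost and sum tending to $0$, so large scales lie in $S_-$. For small $a$, take $\pi_1=1$ and all other indices regular. The cost is at most $\phi(z_1/a)+m<0$, so this vector is good, and Lemma 2.6 forces $\sum_i\pi_i>k$.

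By connectedness, some scale $a$ has good vectors $\pi,\pi'$ with $\sum_i\pi_i\le k\le\sum_i\pi_i'$. Let $J,J'$ be their sets of irregular indices. For $\theta\in[0,1]^m$ put $\pi(\theta)_i=(1-\theta_i)\pi_i+\theta_i\pi_i'$, and consider the polytope
$$\Theta=\Big\{\theta\in[0,1]^m:\ \sum_i\pi(\theta)_i=k,\ \ \sum_{i\in J}(1-\theta_i)+\sum_{i\in J'}\theta_i\le r\Big\}.$$
It contains a constant vector, at which the affine function $\rho\,C(z/a,\pi(\theta))$ is at most $R_\delta(W)$. The same bound therefore holds at some vertex $\theta$.

A vertex has at most two non-integer entries. By the second constraint, at most $r$ of the other indices are irregular for $(z/a,\pi(\theta))$. Lemma 2.6 now gives $k\le R_\delta(W)$, a contradiction.

*Step 2: proof of ii).* Put $z_0=\infty$ and $z_{m+1}=0$. Call $(a,j)$ *admissible* if $a>0$, $0\le j\le m$ and $z_j\ge a\ge z_{j+1}$. For such a pair let $L(a,j)=j+\frac\rho2\sum_{i>j}z_i/a$. We claim that
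$$L(a,j)\le k\quad\Longrightarrow\quad L(a,j)\le\rho\sum_i\tilde\phi(z_i/a). \tag{10}$$

To prove this we use the pair of vectors from [3]. Rescale so that $a=1$, and let $H=\{1,\dots,j\}$. The polytope $\{v\in[0,1]^{H^c}:\sum_iv_i\le k-j\}$ has $0/1$ vertices and contains $\frac\rho2z_{H^c}$. Let $v$ be a random vertex with this mean.

The vectors $u=z_H+v$ and $u'=(1-\rho)z_H-v$ are $k$-sparse. They satisfy $u+u'=(2-\rho)z_H$ and $\mathbb E(u-u')=\rho z$. Hence
$$\rho(2-\rho)\|z_H\|^2=\mathbb E\,[Q(u)-Q(u')]\le\rho\big(\|z_H\|^2+L-j\big).$$
Thus $(1-\rho)\|z_H\|^2\le L-j$, and
$$\rho\sum_i\tilde\phi(z_i)=j-(1-\rho)\|z_H\|^2+2(L-j)\ge L .$$
This proves (10).

Let $a$ decrease from $\infty$, and increase $j$ by one whenever $a=z_{j+1}$. Then $L$ starts near $0$ and varies continuously, apart from jumps of size $1-\rho/2<1$. For small $a$ we have $\sum_i\tilde\phi(z_i/a)<0$, so $L>k$ by (10). Hence some admissible pair has $k-1<L\le k$. By (10) and Lemma 2.4 ii), $k-1<\tilde R_\delta(W)$, a contradiction.

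The bounds on $\tilde R_\delta-R_\delta$ follow from Lemma 2.2 i). If $\sigma_1(W)/\sigma_r(W)\le z_*$, Lemma 2.2 ii) lets us restrict the supremum defining $\tilde R_\delta(W)$ to $a\le\sigma_r(W)$. At those scales $\tilde\psi$ and $\psi$ agree.

*Step 3: proof of iii).* We first construct $X\ne W$ and $a>0$ such that
$$\|X\|_p\le\|W\|_p,\qquad\rho\sum_i\phi\big(\sigma_i(X-W)/a\big)\ge k. \tag{11}$$
Given $a$, we work in singular bases of $W$ and build $X/a$ block by block.

For a singular value $w\ge1$ of $W/a$, use the block $\operatorname{Diag}(w,0)$. Given $z\in[1,w]$, put $x=w-z+1$, and let the block of $X/a$ be $x\nu\nu^T$, where $\nu\in\mathbb R^2$ is a unit vector with $\nu_2^2=z/(wx)\le1$. The difference $x\nu\nu^T-\operatorname{Diag}(w,0)$ has trace $1-z$ and determinant $-z$. So its singular values are $1$ and $z$.

For a singular value $0<w<1$, use a $1\times1$ block with entry $x=w-z$, where $z\in\{w,1\}$. The difference has singular value $z$.

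If $k\le2r\rho$, take $a=\sigma_r(W)$ and $z=1$ in every block. Then $\|X\|_p=\|W\|_p$, and $(X-W)/a$ has $2r$ singular values equal to $1$. So (11) holds.

Otherwise choose $a$ with $\Psi:=\sum_i\psi(\sigma_i(W)/a)>k/\rho+1$, which exceeds $2r$. In each block choose a $z$ attaining $F(w)$. Let $\Phi\le2r$ be the sum of $\phi$ over the singular values of the block differences, and let $D=\sum(w^p-|x|^p)$. By construction $\Phi+D=\Psi$, so $D>0$. Append $\lfloor D\rfloor$ diagonal entries equal to $1$ to $X/a$, in unused rows and columns. Then (11) holds, because $\Phi+\lfloor D\rfloor>\Psi-1$.

There is room for these entries. A $1\times1$ block adds at most $1$ to $D$. A $2\times2$ block adds $w^p-(w-y)^p\le y$, where $y=z-1$. Comparison with $y=0$ in (6) gives $\lambda y^2\le y$, so $y\le1/\lambda$. Thus at most $r(2+1/\lambda)=2r/(1-\delta)$ rows and columns are used.

Now let $Z=(X-W)/a$, with singular values $z_i$. Since $\rho\,\phi(t)=\rho t^2-(t^2-1)_+$, (11) yields
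$$\sum_{i\le k}z_i^2\le k+\sum_i(z_i^2-1)_+\le\rho\|Z\|_F^2 .$$
Following Davies and Gribonval [6], let $\mathcal A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $Z^\perp\cong\mathbb R^{mn-1}$. Von Neumann's inequality $|\langle Y,Z\rangle|\le\sum_i\sigma_i(Y)z_i$ [8] gives $\langle Y,Z\rangle^2\le\rho\|Y\|_F^2\|Z\|_F^2$ when $\operatorname{rank}Y\le k$. As $(1+\delta)(1-\rho)=1-\delta$, we get $\delta_k\le\delta$. Finally $\mathcal AX=\mathcal AW$, so $\mathcal A$ does not recover $W$. □

Theorem 2.1 can also be read as a bound on the RIC. The quotient $R_\delta(W)/\rho$ is a supremum of nonincreasing affine functions of $\lambda$, and it lies between $\psi_*$ and $r\psi_*$. So $R_\delta(W)$ is continuous in $\delta$ and increases strictly from $0$ to $\infty$. Let $\Delta_k(W)$ be the value of $\delta$ at which $R_\delta(W)=k$. For $k\ge\frac{2-p}{2-2p}(r+3)$, the condition
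$$\delta_k<\Delta_k(W)$$
guarantees recovery, whereas $\delta_k\le\Delta_{k+1}(W)$ does not when $m$ is large. The two bounds differ by at most $2/k$. Indeed, the corresponding values of $\rho$ have ratio at most $1+1/k$, and $d\delta/d\rho\le2$.

We now compare $\Delta_{2r}(W)$ with the optimal uniform constant in (4).

**Theorem 2.7** *We have $\Delta_{2r}(W)\ge\delta(p)$, with equality if and only if the nonzero singular values of $W$ are all equal.*

**Proof.** Take $\delta=\delta(p)$. By (4), $1+\lambda=(1-\frac p2)/\eta$ and $\lambda=\frac p2\eta^{2/p-1}$. Hence $z_*=\eta^{-1/p}>1$, and
$$\psi_*=1+\lambda+\big(1-\tfrac p2\big)z_*^p=2(1+\lambda)=2/\rho .$$
If the nonzero singular values are equal, then $R_\delta(W)=\rho r\psi_*=2r$.

Otherwise, by Lemma 2.2, the sum in (5) is less than $r\psi_*$ for every $a$. It is continuous in $a$, tends to $0$ as $a\to\infty$, and equals $2r<r\psi_*$ for small $a$. So $R_\delta(W)<2r$. □

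For example, $\delta(1/2)\approx0.858$. Let $p=1/2$, let $r\ge10$ be even, and let half of the nonzero singular values equal $64$ and half equal $1$. Take $\delta=0.88$, so that $\lambda=3/44$ and $\psi_*<2.23$. By Lemma 2.2, at every scale one of the two halves has $\psi\le2$. Hence $R_\delta(W)\le\frac{44}{47}\cdot\frac r2(2+\psi_*)<2r$, and $\delta_{2r}\le0.88$ suffices.

The gain is larger for spectra that are more spread out, and it occurs for every $p<1$.

**Theorem 2.8** *Let $d$ be the largest number of singular values of $W$ in an interval $[x,2x)$ with $x>0$. There is a constant $C_p$, depending only on $p$, such that $\mathcal A$ recovers $W$ under either of the conditions*
$$\delta_{2r}<1-C_p\Big(\frac dr\Big)^{1-\frac p2},\qquad\qquad\delta_k<1-C_p\Big(\frac dk\Big)^{\frac2p-1}\ \text{ for some }k\ge4r.$$
*There is also a constant $c_p>0$ such that, for every $W$ and $k\ge4r$, the condition $\delta_k\le1-c_p(d/k)^{2/p-1}$ does not guarantee recovery when $m$ is large enough.*

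**Proof.** The two terms of the minimum in Lemma 2.2 iii) agree at $t_0=(4\lambda)^{-1/(2-p)}$. Summing over the intervals $[2^jt_0,2^{j+1}t_0)$, $j\in\mathbb Z$, gives
$$(1+\lambda)\tilde R_\delta(W)\le2r+Kd\,(4\lambda)^{-\frac p{2-p}},\qquad K=\frac1{1-2^{-p}}+\frac1{1-2^{2p-2}} . \tag{12}$$
By Theorem 2.1 ii), it suffices that the right side be at most $(1+\lambda)(k-1)$.

For $k=2r$, this holds if $\lambda\ge(K+1)(d/r)^{1-p/2}$, because then
$$\lambda(2r-1)\ge(K+1)\,d\,(r/d)^{p/2}\ge1+Kd\,(4\lambda)^{-\frac p{2-p}} .$$
For $k\ge4r$ we have $k-1-2r\ge k/4$, so $4\lambda\ge(4Kd/k)^{2/p-1}$ is enough. Since $\lambda\ge(1-\delta)/2$, both conditions follow.

For the converse, let $\delta=1-c(d/k)^{2/p-1}$ with $0<c\le1/2$. Then $\rho\ge2/3$ and $\lambda\le1-\delta$. Put $t_1=(p/(2\lambda))^{1/(2-p)}$, and choose $a$ so that $d$ singular values of $W/a$ lie in $[t_1/2,t_1)$. On that interval $\psi(t)\ge t^p-\lambda t^2\ge t_1^p/4$, and $\psi\ge0$ everywhere. Hence
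$$R_\delta(W)\ge\frac k6\Big(\frac p{2c}\Big)^{\frac p{2-p}}.$$
This exceeds $2k$ for small $c$, and Theorem 2.1 iii) applies. □

Finally we check that Theorem 2.1 ii) contains the main theorem of [9]. Assume (3). Let $k=2r+\ell$ if $\ell\ge2r$, and let $k=\lfloor r+\frac32\ell\rfloor$ otherwise. Both RICs in (3) have order at least $k$, so $\delta_k<\delta:=\mu/(\mu+\sqrt2)$. For this $\delta$ we have $\lambda=1/(\sqrt2\mu)$.

- If $\ell\ge2r$, then $\tilde\psi\le2+t_0^p\le2+\sqrt{\ell/(2r)}$. Hence $\tilde R_\delta(W)\le2r+\ell/2\le k-1$.
- If $\ell<2r$, then $z_*=1$ and $\tilde\psi\le2$. With $x=\sqrt{\ell/r}$ we have $\rho\le\frac x{1+x}\le\frac{3+x^2}8$. Hence $\tilde R_\delta(W)\le(3r+\ell)/4\le k-1$.

## 3 Signal-dependent bounds for SSR

Step 3 above rotates singular vectors, which is impossible for signals. This changes the threshold. Define
$$F^\circ(t)=\max_{z\ge0}\{\phi(z)-|z-t|^p\},\qquad\tilde F^\circ(t)=\max_{z\ge0}\{\tilde\phi(z)-|z-t|^p\}.$$
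On $[0,1]$ these functions equal $F$ and $\tilde F$. For $t\ge1$ they coincide, and the maximum is attained in $[1,t]$. For $w\in\mathbb R^m$ with support $I$ of size $r\ge1$, put
$$R^\circ_\delta(w)=\rho\,\sup_{a>0}\sum_{i\in I}\Big[\Big(\frac{|w_i|}a\Big)^p+F^\circ\Big(\frac{|w_i|}a\Big)\Big].$$
Define $\tilde R^\circ_\delta(w)$ in the same way from $\tilde F^\circ$. Recovery now refers to problem (2).

**Theorem 3.1** *Every $A$ with $\delta_k\le\delta$ recovers $w$ in each of the following cases:*

*i) $k\ge\frac{2-p}{2-2p}(r+3)$ and $k>R^\circ_\delta(w)$;*

*ii) $k\ge\tilde R^\circ_\delta(w)+1$.*

*If $k<R^\circ_\delta(w)-\rho$ and $m\ge2r/(1-\delta)$, then some $A$ with $\delta_k\le\delta$ does not recover $w$.*

**Proof.** For $x\in\mathbb R^m$ let $z_i=|x_i-w_i|$. For $i\in I$ we have $|x_i|\ge\big|z_i-|w_i|\big|$. Hence $\phi(z_i)\le F^\circ(|w_i|)+|x_i|^p$, and the same holds with tildes. For $i\notin I$, both $g(z_i)$ and $\tilde\phi(z_i)$ are at most $|x_i|^p$. These inequalities replace Lemma 2.4. Steps 1 and 2 then apply, with a signed permutation of the coordinates in place of the SVD.

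For the converse we follow Step 3 with $1\times1$ blocks only. In each block an entry of $w/a$ of modulus $t$ is moved by $z$ against its sign, so it adds $D_t=t^p-|t-z|^p$ to $D$.

If $k\le r\rho$, take $a=\min_{i\in I}|w_i|$ and $z=1$ throughout. Otherwise choose $a$ with $\Psi>k/\rho+1>r$, where $\Psi$ is now the sum defining $R_\delta^\circ(w)$, and let each $z$ attain $F^\circ(t)$. Then $\Phi+D=\Psi$ and $\Phi\le r$, so $D>0$. Appending $\lfloor D\rfloor$ unit entries gives the analogue of (11).

For $t<1$ we have $D_t\le1$. For $t\ge1$, comparison with $z=1$ gives $\lambda(z^2-1)\le D_t\le z$, so $D_t\le1+1/\lambda$. Thus at most $r(2+1/\lambda)$ coordinates are used. The scaled projection of Step 3 completes the proof. □

**Theorem 3.2** *Let $d$ be the largest number of moduli $|w_i|$ in an interval $[x,2x)$ with $x>0$. There is a constant $C_p'$, depending only on $p$, such that $A$ recovers $w$ whenever*
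$$\delta_r<1-C_p'\Big(\frac dr\Big)^{1-\frac p2}.$$

**Proof.** For $1\le z\le t$ we have $t^p-(t-z)^p\le zt^{p-1}$ and $z^2-1\ge(z-1)^2$. As in Lemma 2.2 iii), it follows that
$$t^p+\tilde F^\circ(t)\le1+\min\{t^p,\ t^{2p-2}/(4\lambda)\}+t^{p-1}\mathbf 1_{\{t\ge1\}}\qquad(t>0).$$
Summing as in (12), with $K'=(1-2^{p-1})^{-1}$, we get
$$(1+\lambda)\tilde R^\circ_\delta(w)\le r+Kd\,(4\lambda)^{-\frac p{2-p}}+K'd .$$
If $r\ge2$ and $\lambda\ge2(1+K+K')(d/r)^{1-p/2}$, the right side is at most $(1+\lambda)(r-1)$. So Theorem 3.1 ii) applies with $k=r$ and $C_p'=4(1+K+K')$. For $r=1$ the hypothesis cannot hold. □

Theorem 3.2 has no matrix analogue. By the first case of Step 3, every matrix of rank $r\le m/2$ fails to be recovered by some $\mathcal A$ with $\delta_r\le1/3$, whatever its spectrum. A signal with geometrically decaying entries, on the other hand, is recovered under a bound on $\delta_r$ that tends to $1$ as $r$ grows.

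## References

[1] Ageev A A and Sviridenko M I 2004 Pipage rounding: a new method of constructing algorithms with proven performance guarantee *J. Comb. Optim.* **8** 307-328

[2] Audenaert K M R 2014 A generalisation of Mirsky's singular value inequalities *arXiv:1410.4941*

[3] Cai T T and Zhang A 2014 Sparse representation of a polytope and recovery of sparse signals and low-rank matrices *IEEE Trans. Inf. Theory* **60** 122-132

[4] Candès E J and Tao T 2005 Decoding by linear programming *IEEE Trans. Inf. Theory* **51** 4203-4215

[5] Davenport M A and Wakin M B 2010 Analysis of orthogonal matching pursuit using the restricted isometry property *IEEE Trans. Inf. Theory* **56** 4395-4401

[6] Davies M E and Gribonval R 2009 Restricted isometry constants where $l_p$ sparse recovery can fail for $0<p\le1$ *IEEE Trans. Inf. Theory* **55** 2203-2214

[7] Deville J-C and Tillé Y 1998 Unequal probability sampling without replacement through a splitting method *Biometrika* **85** 89-101

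[8] Horn R A and Johnson C R 1991 *Topics in Matrix Analysis* (Cambridge University Press)

[9] Kong L and Xiu N, Exact low-rank matrix recovery via nonconvex $M_p$-minimization *Preprint*

[10] Krein M G 1953 On the trace formula in perturbation theory *Mat. Sbornik* **33** 597-626

[11] Malek-Mohammadi M, Babaie-Zadeh M and Skoglund M 2014 Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices *arXiv:1407.3716*

[12] McCann R J 1999 Exact solutions to the transportation problem on the line *Proc. R. Soc. Lond. A* **455** 1341-1380

[13] Mirsky L 1960 Symmetric gauge functions and unitarily invariant norms *Quart. J. Math.* **11** 50-59

[14] Oymak S, Mohan K, Fazel M and Hassibi B 2011 A simplified approach to recovery conditions for low rank matrices *arXiv:1103.1178*

[15] Recht B, Fazel M and Parrilo P 2010 Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization *SIAM Review* **52** 471-501

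[16] Song C-B and Xia S-T 2013 Sparse signal recovery by $l_q$ minimization under restricted isometry property *arXiv:1310.2410*

[17] Wang M, Xu W and Tang A 2010 On the performance of sparse recovery via $l_p$-minimization *arXiv:1011.5936*

[18] Yue M-C and So A M-C 2012 A perturbation inequality for the Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery *arXiv:1209.0377*

[19] Zhang R and Li S 2018 A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$ *IEEE Trans. Inf. Theory* **64** 1699-1705

[20] Zhang R and Li S 2019 Optimal RIP bounds for sparse signals recovery via $l_p$ minimization *Appl. Comput. Harmon. Anal.* **47** 566-584

[21] Zhang R Y 2026 Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO *arXiv:2608.29018*
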